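# How Much Smoothing Does Rank-one Matrix Recovery Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real phase retrieval, Bures–Wasserstein gradient descent (BWGD) is Newton's method on the nonsmooth amplitude loss. Maunu and Abreu found experimentally that smoothing this loss makes the method fail less often. We determine how much smoothing removes its spurious local minima. With $n=\alpha d$ Gaussian measurements and $\alpha$ large, the landscape is benign when the smoothing width $\mu$ lies between two asymptotically sharp thresholds, $\mu_\star=\log\alpha/(2I_\star\alpha)$ and $\sqrt\alpha$, where $I_\star$ is an explicit constant. Below $\mu_\star$ there are $\alpha^{(d/2)(1-\mu/\mu_\star+o(1))}$ well-separated spurious minima. A landscape that is benign for all signals at once needs asymptotically twice as much smoothing. Without smoothing, no choice of real sensing vectors works for all signals.

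## I. Introduction

Real phase retrieval asks for a vector $x\in\mathbb R^d$, or equivalently the rank-one matrix $xx^T$, given the magnitudes $|a_i^Tx|$, $i=1,\dots,n$. Maunu, Le Gouic and Rigollet [1] recast this as a Bures–Wasserstein barycenter problem and proposed BWGD to solve it. Maunu and Abreu [2] identified BWGD with Newton's method for the amplitude loss. They rounded off the kinks of that loss using a parameter $\epsilon$ and studied local convergence.

Their experiments also point to a global effect. The smoothed method succeeds more often, including from random starts, while heavier smoothing makes it slower. This suggests a question that a local analysis cannot address: *which values of $\epsilon$ remove the spurious local minima?*

We answer it with sharp constants. For one unit signal and a large ratio $n/d$, the admissible range is, to leading order,
$$\frac{d\log^2(n/d)}{4I_\star^2n^2}<\epsilon<\frac n{d^2}.$$

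### A. Contributions

- **The smoothing window.** We prove that the landscape is benign inside this range and has spurious minima on both sides of it.
- **The number of spurious minima.** Below the window, we find the exponential order of the number of well-separated spurious minima. The count holds with high probability.
- **The cost of uniformity.** For all signals simultaneously, the lower threshold on $\sqrt\epsilon$ doubles.
- **An obstruction for every design.** For arbitrary real sensing vectors, every point off the kinks is a spurious minimum of the unsmoothed loss for some signal.
- **Global convergence.** Inside the window, BWGD recovers the signal from almost every starting point. Outside it, an open set of starting points fails.

### B. Notation

The matrix $A$ has rows $a_i^T$. We write $\mathbb E_nf=\frac1n\sum_if_i$ and omit the index inside such averages. The letter $N$ denotes a standard Gaussian variable. Matrix norms are spectral unless marked otherwise.

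*With high probability* (w.h.p.) means with probability tending to one as $d\to\infty$, with $\alpha$ and $\mu$ fixed. The symbol $o(1)$ refers to $\alpha\to\infty$, uniformly over the relevant $\mu$. Constants $c,C>0$ may depend on the accuracy parameter $\eta$, and $c_\alpha,C_\alpha$ may also depend on $\alpha$.

## II. Background

We define the objective in Section II-A, recall the Newton interpretation in Section II-B, and review earlier work in Section II-C.

### A. Problem Formulation

For a signal $x$ and a point $u$, put
$$g_i=a_i^Tx,\qquad z_i=a_i^Tu,\qquad Y_i=\sqrt{g_i^2+\mu_i^2},\qquad Z_i=\sqrt{z_i^2+\mu_i^2},$$
and let
$$F(u)=\tfrac12\mathbb E_n(Z-Y)^2 .$$
The choice $\mu_i^2=\epsilon\|a_i\|^2$ gives the objective $F_\epsilon$ of [2]. Let $\Sigma=\mathbb E_naa^T$ and $\tilde a_i=\Sigma^{-1/2}a_i$. The choice $\mu_i^2=\epsilon\|\tilde a_i\|^2$ gives $F(u)=F_{\epsilon,w}(\Sigma^{1/2}u)$, where $F_{\epsilon,w}$ is the whitened objective of [2]. Our landscape results cover both choices. For $\epsilon>0$,
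$$\nabla F=\mathbb E_n\big[(1-Y/Z)za\big],\qquad \nabla^2F=\mathbb E_n\big[(1-Y\mu_i^2/Z^3)aa^T\big].\tag{1}$$

A *spurious minimum* is a local minimizer other than $\pm x$. A *bad point* is a point $u\ne\pm x$ with $\nabla F(u)=0$ and $\nabla^2F(u)\succeq0$. We call $F$ *benign* if it has no bad point. A *trap* is a compact set $\mathcal K$ that avoids $\pm x$ and satisfies $\min_{\mathcal K}F<\min_{\partial\mathcal K}F$. Every trap contains a spurious minimum.

### B. Connection to Newton's Method

In whitened coordinates, BWGD iterates $u\mapsto u-\lambda\nabla F_{\epsilon,w}(u)$ with $0<\lambda\le1$. The choice in [2] is $\lambda=1/(1+\epsilon)$.

Suppose $\epsilon=0$ and $\Sigma=I$. The hyperplanes $a_i^\perp$ cut $\mathbb R^d$ into chambers. On the chamber where $\operatorname{sign}(a_i^Tu)=s_i$,
$$F(u)=\tfrac12\|u-T(x)\|^2+\text{const},\qquad T(x)=\mathbb E_n\big[s\,|a^Tx|\,a\big].\tag{2}$$
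The unit gradient step is therefore the Newton step, and it sends the whole chamber to $T(x)$.

### C. Related Work

**Smoothed losses.** Gao, Sun, Wang and Xu [3] analyze a perturbed amplitude loss locally. The closest global results are by Cai, Huang, Li and Wang [4], [5]. They prove that several other smoothings are benign for $n\ge Cd$, with $C$ depending on a fixed smoothing parameter. They also remark that the unsmoothed loss has spurious minima. Zheng and Xue [6] treat a smoothed $\ell_1$ loss. These results give sufficient conditions and do not locate a threshold.

**Nonsmooth landscapes.** McRae [7] proves landscape guarantees for the overparametrized amplitude loss and leaves open whether overparametrization is needed. Wang, Díaz and Jiang [8] study the $\ell_1$ intensity loss with $d\ge4$ fixed. Using two moments near the population saddles, they obtain $\Omega(n^{d/2-1})$ spurious minima in expectation, and at least one with limiting probability above $0.136$. The minima that we count also lie near population saddles.

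**Proportional asymptotics.** Maillard, Bonnaire and Biroli [9] use Kac–Rice formulas to bound the number of minima of a normalized intensity loss from above. Liu, Wang and Wu [10] show that local convexity of the intensity loss fails when $n=o(d\log d)$. Our argument for excessive smoothing borrows their idea of moving along one extreme sensing vector.

**Techniques.** We use a weighted second moment as in Achlioptas and Peres [11]. We then raise the resulting probability by concentration, following Frieze [12].

## III. Method

We now define the critical smoothing level and explain where it comes from.

### A. The Critical Smoothing Level

Both choices of $\mu_i$ concentrate around $\mu=\sqrt{\epsilon d}$, which we call the smoothing width. Set
$$S(z)=\sqrt{z^2+\mu^2},\qquad k(y)=(1+y^2)^{-3/2},\qquad r_0=\frac2\pi,\qquad p_0=\sqrt{\frac\pi8}.$$
Then $S''(z)=k(z/\mu)/\mu$ and $\int k=2$. The number $p_0$ is the density of $r_0N$ at zero. For a standard Gaussian $g$, define
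$$\Lambda(\theta)=p_0\,\mathbb E\int_{\mathbb R}\big(1-e^{-\theta|g|^3k(y)}\big)\,dy .$$
This function is strictly concave, with $\Lambda'(0)=2$ and $\Lambda'(\infty)=0$. Let $\theta_\star$ solve $\Lambda'(\theta_\star)=1$, and put
$$I_\star=\Lambda(\theta_\star)-\theta_\star>0,\qquad \mu_\star=\frac{\log\alpha}{2I_\star\alpha}.$$
Quadrature gives $I_\star\approx0.08$. The proofs do not use this value.

### B. Choice of the Smoothing Parameter

The following heuristic guides the proofs. For small $\mu$, the population loss has a sphere of saddles near $\{u\perp x,\ \|u\|=r_0\}$. At resolution $1/\alpha$, this sphere has about $\alpha^d$ cells.

A cell contains a minimum if two rare events occur. The gradient must be unusually small, which has probability about $\alpha^{-d/2}$. There must also be unusually few measurements with $|z_i|\lesssim\mu$, since these produce the negative curvature. This has probability about $e^{-I_\star n\mu}$. The expected count crosses one at $\mu_\star$. If the signal can be chosen after seeing $A$, the small gradient costs nothing, and the crossing moves to $2\mu_\star$.

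We therefore propose running BWGD with a fixed width slightly above $\mu_\star$, or above $2\mu_\star$ for a uniform guarantee.

## IV. Theoretical Analysis

Section IV-A lists the assumptions and Section IV-B states the results. Section IV-C reduces them to four propositions, which are proved in Section IV-D.

### A. Assumptions

**Assumption 1 (Noiseless Observations).** Signals are unit vectors and the magnitudes are observed exactly. The distinguished signal $u_\star$ is independent of $A$.

**Assumption 2 (Gaussian Measurements).** The $a_i$ are independent standard Gaussian vectors in $\mathbb R^d$, and $n=\lceil\alpha d\rceil$.

**Assumption 3 (Fixed Smoothing).** We have $\epsilon=\mu^2/d$, where $\mu>0$ may depend on $\alpha$ but not on $d$.

### B. Main Theorems

Let $\mathcal N$ be the largest size of a set of spurious minima at mutual distance at least $1/\alpha$.

**Theorem 1 (One signal).** *Under Assumptions 1–3, for every $\eta\in(0,1/2)$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, the following hold w.h.p. for the signal $u_\star$.*

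*(a) If $\mu\le(1-\eta)\mu_\star$, then*
$$\alpha^{\frac d2(1-\mu/\mu_\star-\eta)}\le\mathcal N\le\alpha^{\frac d2(1-\mu/\mu_\star+\eta)}.$$

*(b) If $(1+\eta)\mu_\star\le\mu\le(1-\eta)\sqrt\alpha$, then $F$ is benign.*

*(c) If $\mu>\sqrt\alpha$, then $F$ has a spurious minimum.*

**Theorem 2 (All signals).** *In the same setting, the following hold w.h.p.*

*(a) If $\mu\le(2-\eta)\mu_\star$, then some unit signal has a spurious minimum.*

*(b) If $(2+\eta)\mu_\star\le\mu\le1$, then $F$ is benign for every unit signal.*

The next theorem uses none of the three assumptions.

**Theorem 3 (All designs).** *Let $d\ge2$, let $a_1,\dots,a_n$ span $\mathbb R^d$, and let $\epsilon=0$. If $a_i^Tu\ne0$ for all $i$, then there is a signal $x\notin\mathbb Ru$ for which $u$ is a strict local minimizer of $F$.*

**Corollary 1.** *Run BWGD with a fixed step size $\lambda\in(0,1]$. In the cases of Theorems 1(b) and 2(b), w.h.p. it recovers the signal up to sign from Lebesgue-almost every starting point. In the cases of Theorems 1(a) and 1(c), w.h.p. it fails on a nonempty open set of starting points.*

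**Location of the minima:** The two ends of the window have different causes. Too little smoothing leaves minima almost orthogonal to the signal. Too much creates a minimum close to the signal, at which a very large measurement has the wrong sign.

**Scope:** The thresholds are sharp when $d\to\infty$ and then $\alpha\to\infty$. We give no explicit $\alpha_0$ and no bound on the number of iterations.

### C. Proofs of the Main Theorems

Fix $\eta$, put $\gamma=\eta/8$, and take $\alpha$ sufficiently large. Define
$$\mathcal B_\delta(x)=\{u:\ |u^Tx|\le\delta,\ |\|u\|-r_0|\le\delta\}.$$
The first proposition confines bad points to this set. The second bounds their number, and the last two construct traps.

**Proposition 1.** *Fix $\delta>0$ and take $\alpha$ large in terms of $\delta$ and $\eta$. W.h.p. the following holds for $x=u_\star$ if $\mu\le(1-\eta)\sqrt\alpha$, and for all unit $x$ if $\mu\le1$. Whenever $u$ is a bad point for $x$, we have $\mu\le\delta$ and $u\in\mathcal B_\delta(x)$.*

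**Proposition 2.** *There is $\delta=\delta(\eta)>0$ such that, for $\mu\le\delta$, w.h.p.:*

*(i) The bad points for $u_\star$ in $\mathcal B_\delta(u_\star)$ are covered by at most $\alpha^{\frac d2(1+3\gamma-(1-\gamma)\mu/\mu_\star)}$ balls of radius $1/(\alpha\log\alpha)$.*

*(ii) If $\mu\ge(2+\eta)\mu_\star$, no unit signal $x$ has a bad point in $\mathcal B_\delta(x)$.*

**Proposition 3.** *W.h.p.:*

*(i) If $\mu\le(1-\eta)\mu_\star$, then $u_\star$ has at least $\alpha^{\frac d2(1-\mu/\mu_\star-\eta)}$ traps at mutual distance at least $1/\alpha$.*

*(ii) If $\mu\le(2-\eta)\mu_\star$, then some unit signal has a trap.*

**Proposition 4.** *If $\mu>\sqrt\alpha$, then w.h.p. $u_\star$ has a trap.*

*Proof of Theorems 1 and 2.* Propositions 3 and 4 give all the existence statements. Apply Proposition 1 with the $\delta$ of Proposition 2. Each ball in Proposition 2(i) contains at most one point of a $1/\alpha$-separated set, which gives the upper bound on $\mathcal N$. For $\mu\ge(1+\eta)\mu_\star$, the exponent in Proposition 2(i) is negative, so there are no bad points. Proposition 2(ii) gives Theorem 2(b). ∎

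*Proof of Theorem 3.* After a linear change of variables, $\Sigma=I$. Let $T$ be the map (2) for the chamber of $u$. It is continuous, even and positively homogeneous, and it is the identity on that chamber. Let $P$ be the orthogonal projection onto $u^\perp$. For unit $w\perp u$ and $0<t\le\pi/2$, put
$$f_t(w)=PT\big(\cos t\cdot u/\|u\|+\sin t\cdot w\big).$$
For small $t$ we have $f_t(w)=\sin t\cdot w$, whereas $f_{\pi/2}$ is even.

If no $f_t$ had a zero, then $f_t/\|f_t\|$ would be a homotopy from the identity of $\mathbb S^{d-2}$ to an even map. This is plainly impossible for $d=2$. For $d>2$ it is impossible because an even self-map of a sphere has even degree [13, §2.2].

Hence some $x\notin\mathbb Ru$ has $T(x)\in\mathbb Ru$. Since $u^TT(x)=\mathbb E_n|a^Tu||a^Tx|>0$, we can rescale $x$ so that $T(x)=u$. Equation (2) finishes the proof. ∎

*Proof of Corollary 1.* By (1), $\nabla^2F_{\epsilon,w}\prec I$. A step of length $\ell$ therefore lowers the objective by at least $\ell^2/(2\lambda)$, and the objective does not exceed its initial value anywhere along the step. Iterates that start in a trap below its boundary values stay there. This proves the second claim.

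For the first, $F_{\epsilon,w}$ is coercive and real analytic. Bounded gradient iterates with this sufficient decrease converge to a single critical point [14]. The iteration map is $C^1$ and has an invertible Jacobian everywhere. For such a map, only a null set of starting points converges to fixed points whose Jacobian has an eigenvalue of modulus greater than one [15]. When $F$ is benign, every critical point other than the two solutions is of this kind. ∎

### D. Supplemental Proofs

Let $G$ be the objective with every $\mu_i$ replaced by $\mu$. Thus
$$G(u)=\tfrac12\mathbb E_n\big(S(z)-S(g)\big)^2,\qquad \nabla G(u)=\mathbb E_n[\phi\,a],\qquad \phi=z-S(g)S'(z).$$

#### 1) Two Supplemental Lemmas

Put $\beta_i=\min(1+\mu^2,1+g_i^2)$.

**Lemma 1.** *We have $\max_i|\mu_i/\mu-1|\to0$ in probability. Moreover, w.h.p.:*

- *(R1) $\big|\|Av\|/\sqrt n-1\big|\le2\alpha^{-1/2}$ for all unit $v$. This fails with probability at most $2e^{-d/2}$.*
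- *(R2) $\|\mathbb E_n\omega aa^T\|\le Ct\log\alpha$ whenever $\omega\in[0,1]^n$, $\mathbb E_n\omega\le t$ and $t\ge1/\alpha$.*
- *(R3) The empirical and Gaussian probabilities of every intersection of two half-spaces differ by at most $C\alpha^{-1/2}$.*
- *(R4) $\max_i|\mu_i/\mu-1|\le1/\alpha$.*
- *(R5) For $x=u_\star$, we have $\mathbb E_ng^{10}\le C$ and, for all integers $1\le L\le\alpha$,*
$$\big\|\mathbb E_n\beta\mathbf 1(|g|>L)aa^T\big\|^{1/2}\le\sqrt{(1+\mu^2)/\alpha}+C/L .$$

*Proof.* The first claim and (R4) follow from exponential tail bounds for $\|a_i\|^2\sim\chi^2_d$ and $\|\tilde a_i\|^2/n\sim\mathrm{Beta}(d/2,(n-d)/2)$.

For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [16]. This gives (R1). A union bound with $t=2\sqrt{m\log(en/m)}$ shows that every submatrix of $m\ge d$ rows has squared norm at most $Cm\log\alpha$. Convexity in $\omega$ then gives (R2).

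Property (R3) is the uniform law of large numbers for a class of VC dimension $O(d)$ [16], combined with the bounded differences inequality.

For (R5), let $H=\operatorname{diag}(\sqrt{\beta_i}\,\mathbf 1(|g_i|>L))$, and let $B$ be the restriction of $A$ to $u_\star^\perp$. Then $\|HA\|\le\|Hg\|+\|HB\|$. The Chevet–Gordon inequality [17] gives $\mathbb E[\|HB\|\mid g]\le\|H\|\sqrt d+\|H\|_F$. Gaussian concentration and the law of large numbers finish the proof. ∎

The second lemma is a form of Gordon's comparison argument [17].

**Lemma 2.** *Let $f_i:\mathbb R\to\mathbb R$ be convex and $L_i$-Lipschitz. Let $B$ be a standard Gaussian matrix with $n$ rows and at most $d$ columns. For $\ell\ge0$ and $\omega>0$,*
$$\mathbb E\sup_{\|h\|=\ell}\sum_if_i\big((Bh)_i\big)\le\frac{\ell^2d}{4\omega}+\sum_i\mathbb E\max_\pm f_i(\ell N\pm\omega L_i).$$

*Proof.* Write $f_i(w)=\sup_{|p_i|\le L_i}(p_iw-f_i^*(p_i))$. Compare the process $p^TBh$ with $\|p\|\xi^Th+\ell p^T\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors. The variance of an increment of the second exceeds that of the first by
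$$\ell^2(\|p\|-\|p'\|)^2+2(\|p\|\|p'\|-p^Tp')(\ell^2-h^Th')\ge0 .$$
By the Sudakov–Fernique inequality, which allows a common deterministic drift [18], passing to the second process can only increase the expected supremum. Now use
$$\ell\|p\|\|\xi\|\le\frac{\ell^2\|\xi\|^2}{4\omega}+\omega\sum_iL_i|p_i|$$
and maximize over each $p_i$. ∎

#### 2) Proof of Proposition 1

We show that the conclusion follows deterministically from (R1)–(R5). Otherwise there is a sequence of counterexamples with $\alpha\to\infty$. We pass to subsequences freely. Testing (1) against $u$ and $x$ gives
$$\mathbb E_n(1-Y/Z)z^2=0,\qquad \mathbb E_n(1-Y/Z)zg=0,\qquad \mathbb E_n(1-Y\mu_i^2/Z^3)g^2\ge0.\tag{3}$$

**Passing to a limit.** Write $u=\|u\|v$ with $\|v\|=1$, and put $\zeta_i=a_i^Tv$. We may assume $\mu\to\mu_\infty\in[0,\infty]$ and $v^Tx\to q\in[0,1]$. By (R3), the empirical law of $(g,\zeta)$ converges to that of a standard Gaussian pair with correlation $q$. By (R1) the second moments converge too, so $g^2+\zeta^2$ is uniformly integrable.

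The ratio $z^2/(Z(Z+Y))$ increases with $|z|$. Hence the first equation in (3) implies $\mathbb E_n(z^2-g^2)g^2/Y^2\le0$. Multiplying by $1+\mu^2$ gives
$$\|u\|^2\,\mathbb E_n\zeta^2\min(1,g^2)\le4\,\mathbb E_n\beta g^2\le C.$$
We may therefore assume $\|u\|\to r<\infty$.

**Case $\mu_\infty=\infty$.** Here $x=u_\star$. The weight $\omega=2\mu^2/(Z(Z+Y))$ is at most 2 and tends locally uniformly to 1. The first equation in (3) reads $\mathbb E_n\omega z^4=\mathbb E_n\omega z^2g^2$. By Cauchy–Schwarz, $\mathbb E_n\omega z^4\le\mathbb E_n\omega g^4\le C$. Also,
$$2\mu^2(1-Y\mu_i^2/Z^3)=\omega\big[z^2-g^2+z^2Y(Z+Y)/Z^2\big],$$
and $Y(Z+Y)/Z^2\le C(1+g^2)$.

Multiply (3) by $2\mu^2$. By Hölder's inequality and $\mathbb E_ng^{10}\le C$, every resulting term other than $\omega z^4$ is uniformly integrable. Applying Fatou's lemma to that term, we obtain
$$3r^4\le r^2(1+2q^2),\qquad r^3q=rq,\qquad r^2(1+2q^2)\ge1 .$$
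These relations force $r=q=1$.

**Case $0<\mu_\infty<\infty$.** Define $S$ using $\mu_\infty$. The equalities in (3) pass to the limit, and Fatou's lemma gives
$$\mathbb E\,S(g)S''(z)g^2\le1.\tag{4}$$
This excludes $r=0$, because $S(g)>\mu_\infty$ almost surely. Represent the limiting $u$ and $x$ in a plane. By Gaussian integration by parts, the two equalities say that
$$\big(1-\mathbb E\,S(g)S''(z)\big)u=\big(\mathbb E\,S'(g)S'(z)\big)x .$$
If $0<q<1$, the coefficient on the right is positive and $u,x$ are linearly independent, which is impossible. If $q=0$, then $\mathbb E\,S(g)S''(z)=1$. Independence then makes the left side of (4) equal to $\mathbb E[S(g)g^2]/\mathbb E\,S(g)>1$. Hence $q=1$, and the first equality gives $r=1$.

**Case $\mu_\infty=0$.** If $\|u\|/\mu$ stayed bounded, then $\mathbb E_nY\mu_i^2g^2/Z^3\ge c/\mu$ would contradict (3). Thus $z/Z\to\operatorname{sign}\zeta$. Divide the first equation in (3) by $\|u\|$. The two equalities become
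$$r=\tfrac2\pi\big(\sqrt{1-q^2}+q\arcsin q\big),\qquad rq=\tfrac2\pi\big(\arcsin q+q\sqrt{1-q^2}\big).$$
So $(1-q^2)\arcsin q=0$, and $(r,q)$ is $(r_0,0)$ or $(1,1)$. The first possibility is excluded for a sequence of counterexamples.

**Excluding $u\to x$.** In every case we now have $h=u-x\to0$ with $h\ne0$. Put $w_i=a_i^Th/\|h\|$. As before, $(g,w)$ has a Gaussian limit and $w^2$ is uniformly integrable. The equation $h^T\nabla F(u)=0$ becomes
$$\mathbb E_nJw^2=0,\qquad J=(1+\mu^2)\frac{z(z+g)}{Z(Z+Y)} .$$
The fraction is at least $-\min(1,g^2/(8\mu_i^2))$, so $J\ge-\beta$. Locally uniformly on $\{g\neq0\}$, the weight $J$ tends to
$$J_\infty=\frac{(1+\mu_\infty^2)g^2}{g^2+\mu_\infty^2},$$
interpreted as $g^2$ if $\mu_\infty=\infty$. Apply Fatou's lemma on $\{|g|\le L\}$ and let $L\to\infty$. This gives
$$\mathbb E\,J_\infty w^2\le\lim_{L\to\infty}\limsup\,\mathbb E_n\beta w^2\mathbf 1(|g|>L).$$
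If $\mu_\infty<\infty$, the left side is positive and the right side is zero. If $\mu_\infty=\infty$, the left side is $\mathbb E\,g^2w^2\ge1$, while (R5) bounds the right side by $(1-\eta)^2$. Both are contradictions. ∎

#### 3) Proof of Proposition 2

Let $m_L(g)=\min\{(|g|-1/L)_+^3,L\}$.

**Nets.** Consider the pairs $(x,u)$ with $u\in\mathcal B_\delta(x)$, where $x=u_\star$ in part (i). Choose a deterministic net of this set so that every pair has a neighbor $(x',u')$ with
$$\|x-x'\|\le\frac1{\log\alpha},\qquad\|u-u'\|\le\frac1{\alpha\log\alpha}.$$
The net needs at most $(3\alpha\log\alpha)^d$ points in part (i), and at most $(9\alpha\log^2\alpha)^d$ in part (ii). Primes denote quantities at the neighbor.

By (R2), for every $h$, fewer than $d$ indices have $|a_i^Th|>C\|h\|\sqrt{\log\alpha}$. Hence, outside at most $2d$ exceptional indices,
$$|z_i-z_i'|\le1/\alpha,\qquad|g_i-g_i'|\le1/L.\tag{5}$$

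**The cost of nonnegative curvature.** Suppose $\mu\ge\gamma\mu_\star$ and $u$ is bad. By (3), (R1) and (R4),
$$\sum_i|g_i|^3k(z_i/\mu)\le(1+o(1))n\mu .$$
The function $\log k$ is Lipschitz, and $\alpha\mu\to\infty$. Using (5), and bounding the exceptional terms by $2dL=o(n\mu)$, we get
$$\sum_im_L(g_i')k(z_i'/\mu)\le(1+o(1))n\mu.\tag{6}$$
For a fixed net point, Chernoff's inequality bounds the probability of (6) by
$$\exp\Big((1+o(1))\theta_\star n\mu-n\,\mathbb E\big[1-e^{-\theta_\star m_L(g')k(z'/\mu)}\big]\Big).$$
As $\delta\to0$, the density of $(g',z')$ converges locally uniformly to that of $(g,r_0N)$ with independent coordinates. Substitute $z'=\mu y$. Choosing $L$ large and then $\delta$ small makes the expectation at least $\mu(\Lambda(\theta_\star)-\gamma I_\star/2)$. Thus
$$\Pr\big(\text{(6) holds}\big)\le e^{-(1-\gamma)I_\star n\mu}\le\alpha^{-\frac d2(1-\gamma)\mu/\mu_\star}.\tag{7}$$
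Since $(1-\gamma)(2+\eta)>2$, a union bound proves (ii).

**The cost of a small gradient.** Now let $x=u_\star$. The function
$$b(z)=\tfrac12\big[S'(z+1/\alpha)-S'(z-1/\alpha)\big]$$
takes values in $[0,1]$ and has integral $2/\alpha$. Each $z_i'$ has density at most one. Chernoff's inequality and a union bound show that w.h.p. $\sum_ib(z_i')\le3d\log\alpha$ at every net point.

By (5), the weights $\omega_i=|S'(z_i)-S'(z_i')|/2$ therefore satisfy $\mathbb E_n\omega\le4\log\alpha/\alpha$. Cauchy–Schwarz, (R1) and (R2) give
$$\|\nabla G(u)-\nabla G(u')\|\le2\|u-u'\|+2\|\mathbb E_n\omega aa^T\|^{1/2}\big(\mathbb E_n\omega(1+g^2)\big)^{1/2}\le\frac{C\log^2\alpha}\alpha .$$
Also $|\mu\,\partial_\mu\phi|\le\mu+S(g)$, so (R4) gives $\|\nabla F(u)-\nabla G(u)\|\le C/\alpha$. The neighbor of a bad point consequently satisfies
$$\|\nabla G(u')\|\le C\alpha^{-1}\log^2\alpha,\qquad\mathbb E_n\phi'^2\ge c.\tag{8}$$
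The second bound follows from (R3), because $|\phi_i'|\ge1$ when $g_i\ge3$ and $1/2\le z_i'\le1$.

Given $(g,z')$, the projection of $\nabla G(u')$ onto $\{u_\star,u'\}^\perp$ is a centered Gaussian vector with covariance $n^{-1}(\mathbb E_n\phi'^2)I_{d-2}$. Bounding its density, we find that (8) has conditional probability at most $(C\alpha^{-1/2}\log^2\alpha)^{d-2}$.

**Counting.** The event (6) depends only on $(g,z')$, so this probability multiplies with (7). When $\mu<\gamma\mu_\star$, we simply omit (6). In both cases, the expected number of net points satisfying the conditions is at most $\alpha^{\frac d2(1+2\gamma-(1-\gamma)\mu/\mu_\star)}$ for large $d$. Markov's inequality proves (i). ∎

#### 4) Proof of Proposition 3

We treat both parts together. Let $V=(x,v)$ range over orthonormal pairs, with $x=u_\star$ in part (i) and $x$ free in part (ii). Write $dV$ for the uniform probability measure. For a given $V$, let $G$ have signal $x$, and put $g=Ax$ and $\zeta=Av$.

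**Step 1: A tilted law.** Let $\tau(g,y)=\exp(-\theta m_L(g)k(y))$. We can choose $\theta>\theta_\star$, $L<\infty$ and $c_0>0$ so that
$$p_0\,\mathbb E\int|g|^j\tau k\,dy\le1-4c_0\quad(j=1,3),\qquad p_0\,\mathbb E\int(1-\tau+\tau\log\tau)\,dy\le(1+\gamma)I_\star.\tag{9}$$
Indeed, the expression with $j=1$ is less than $2p_0\mathbb E|g|=1$. As $L\to\infty$, the other two tend to $\Lambda'(\theta)$ and $\Lambda(\theta)-\theta\Lambda'(\theta)$. It suffices to take $\theta$ close to $\theta_\star$ and then $L$ large.

Put $\bar\mu=\max(\mu,\gamma\mu_\star)$ and
$$\psi(g,\zeta)=\frac{\tau(g,r_0\zeta/\bar\mu)}{\mathbb E_N\,\tau(g,r_0N/\bar\mu)} .$$
The denominator is $1-O(\bar\mu)$, and $c\le\psi\le2$. Let $\nu$ have density $\psi$ with respect to the standard Gaussian law on $\mathbb R^2$. By (9),
$$\mathbb E_\nu\log\psi\le(1+\gamma+o(1))I_\star\bar\mu .$$

Set $z=r\zeta$, so that $\phi=r\zeta-S(g)S'(r\zeta)$. Uniformly for $r\in[1/2,1]$, we have $\mathbb E_\nu\phi\zeta=r-r_0+o(1)$. We can thus fix $r=r_0+o(1)$ with $\mathbb E_\nu\phi\zeta=0$. By symmetry $\mathbb E_\nu\phi g=0$, and
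$$\sigma^2:=\mathbb E_\nu\phi^2=1-r_0^2+o(1).$$

Let $\hat\phi=\phi/\|\phi\|\in\mathbb R^n$. Write the restriction of $A$ to $\{x,v\}^\perp$ as $\hat\phi\xi^T+B_0$, where $\hat\phi^TB_0=0$. Given $(g,\zeta)$, the vector $\xi$ is standard Gaussian in dimension $d-2$ and independent of $B_0$. Define
$$X(V)=(1+\alpha)^{(d-2)/2}e^{-\alpha\|\xi\|^2/2}\prod_i\psi(g_i,\zeta_i).$$
This is the density of a probability law $\mathbb P_V$ for $A$. Under $\mathbb P_V$, the pairs $(g_i,\zeta_i)$ are independent with law $\nu$, and $\xi$ is centered Gaussian with covariance $I/(1+\alpha)$. The conditional law of $B_0$ is unchanged.

**Step 2: Under $\mathbb P_V$, the point $rv$ lies in a well.** Let $\rho=\kappa\bar\mu$, where $\kappa=\kappa(\eta)$ is small. Note that $\alpha\rho\to\infty$. Put
$$D(z,w)=S(z+w)-S(z)-S'(z)w=w^2\int_0^1(1-t)S''(z+tw)\,dt .$$
This function is nonnegative, convex and 2-Lipschitz in $w$, and $\int D(z,w)\,dz=w^2$. Moreover,
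$$G(rv+h)-G(rv)=h^T\nabla G(rv)+\frac{\|Ah\|^2}{2n}-\mathbb E_nS(g)D(z,a^Th).\tag{10}$$
Call $V$ *good* if the following hold:

- (G1) $\mathbb E_n\log\psi\le(1+2\gamma)I_\star\bar\mu$ and $|\mathbb E_n\phi^2/\sigma^2-1|\le1/\alpha$.
- (G2) $\|\nabla G(rv)\|\le1/\alpha$.
- (G3) $\sup_{\|h\|\le\rho}\mathbb E_nS(g)D(z,a^Th)\le(1-c_0)\rho^2/2$.

We claim that $\mathbb P_V(V\text{ is good})\to1$ as $d\to\infty$. The law of large numbers gives (G1). It also gives (G2), since
$$\|\nabla G(rv)\|^2=(\mathbb E_n\phi g)^2+(\mathbb E_n\phi\zeta)^2+\frac{\|\phi\|^2\|\xi\|^2}{n^2}\to\frac{\sigma^2}{\alpha(1+\alpha)}.$$

For (G3), write $h=h_1x+h_2v+h^\perp$ and $\ell=\|h^\perp\|$. W.h.p., dropping the term $\hat\phi\xi^Th^\perp$ from $Ah$ changes the average by $O(\rho/\alpha)=o(\rho^2)$.

For fixed $(h_1,h_2,\ell)$, the remaining supremum over $h^\perp$ is w.h.p. an $O(n^{-1/2})$-Lipschitz function of $B_0$. It thus concentrates around its mean given $(g,\zeta)$. It is also w.h.p. $O(1)$-Lipschitz in $(h_1,h_2,\ell)$, so finitely many triples, independent of $d$, suffice. By Jensen's inequality, the conditional mean can only increase if we complete $B_0$ to a standard Gaussian matrix by adding an independent term $\hat\phi\tilde\xi^T$.

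Let $\vartheta=(\alpha\rho)^{-1/2}=o(1)$. Apply Lemma 2 with $\omega=\rho\vartheta$ and $L_i=2S(g_i)$. As $d\to\infty$, the resulting bound on the conditional mean is at most
$$\frac{\vartheta\rho^2}4+\mathbb E_\nu\,S(g)\max_\pm D\big(z,\ h_1g+\ell N+h_2\zeta\pm2\rho\vartheta S(g)\big),\tag{11}$$
where $N$ is independent of $(g,\zeta)$. Put $w=(h_1g+\ell N)/(1-2\vartheta)$. By convexity, the maximum is at most
$$D(z,w)+\vartheta D(z,h_2\zeta/\vartheta)+\vartheta\sum_\pm D\big(z,\pm2\rho S(g)\big).$$

The second term is $O(\mu\rho^2/\vartheta)=o(\rho^2)$, because $D(z,tz)\le2t^2\mu$ for $|t|\le1/2$. The third contributes $O(\vartheta\rho^2)$ to (11), because $z$ has a bounded density given $g$.

For the first term, that density is at most $(p_0+o(1))\tau(g,r_0z/(r\bar\mu))$. The function $\tau(g,\cdot)$ is $C$-Lipschitz and nondecreasing in the modulus of its argument. Since $\mu\le\bar\mu$,
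$$\begin{aligned}\int\tau\Big(g,\frac{r_0z}{r\bar\mu}\Big)D(z,w)\,dz&=w^2\int_0^1(1-t)\int\tau\Big(g,\frac{r_0(\mu y-tw)}{r\bar\mu}\Big)k(y)\,dy\,dt\\&\le\frac{w^2}2\Big[\int\tau(g,y)k(y)\,dy+o(1)+\frac{C|w|}{\bar\mu}\Big].\end{aligned}$$
Using $S(g)\le|g|+\mu$ and (9), we bound (11) by $(1-4c_0+C\kappa+o(1))\rho^2/2$. Taking $\kappa\le c_0/C$ proves the claim.

**Step 3: Estimates for two pairs.** Let $V'=(x',v')$ be a second pair, and mark its quantities with primes. Put
$$q=v^Tv',\qquad s=\sqrt{1-q^2},\qquad\bar s=\sqrt{1-(x^Tx')^2}.$$
Let $Q$ be the scalar $q$ in part (i), and the $2\times2$ matrix $V^TV'$ in part (ii). Set $\bar q=\|Q\|$ and $\Pi=\det(I-Q^TQ)$. Then $\Pi\le1-\bar q^2\le s^2$. In part (ii), $\Pi$ is the Gram determinant of $x,x',v,v'$, so Fischer's inequality also gives $\Pi\le s^2\bar s^2$.

For one standard Gaussian row, let $K=\mathbb E\psi\psi'$. We need four estimates.

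*(P1) $|K-1|\le C\bar\mu^2\bar q^2/s$.*

Let $f=\psi-1$. Then $K-1=\mathbb E ff'$ and $|f|\le C\bar\mu+Ck(r_0\zeta/\bar\mu)$. The density of $(\zeta,\zeta')$ is at most $1/(2\pi s)$, which proves the bound for $\bar q\ge1/2$.

For $\bar q<1/2$, consider the density of $(\zeta,\zeta')$ in part (i), or of $(g,\zeta,g',\zeta')$ in part (ii). Its second derivatives in $Q$ are bounded by a fixed Gaussian function. Hence $\mathbb E ff'$ has second derivatives $O(\bar\mu^2)$. It is even in $Q$, and it vanishes at $Q=0$ because $\mathbb E[f\mid g]=0$.

*(P2) $|\mathbb E\,\phi\psi\phi'\psi'|\le(1+o(1))\sigma^2\bar q(1+\bar q^2)/2$.*

Expand $\phi\psi$ in Hermite polynomials. In part (i), expand in $\zeta$ conditionally on $g$. In part (ii), expand in $(g,\zeta)$. Only odd degrees occur, and the components of degree $j$ have correlation at most $\bar q^{\,j}$ in absolute value. The total squared norm is $\sigma^2+o(1)$, so it suffices that degree one carries at most half of it.

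In part (ii) the degree-one component vanishes by the choice of $r$. In part (i) its squared norm tends to
$$\mathbb E\big(r_0-\sqrt{r_0}\,|g|\big)^2=r_0-r_0^2<\tfrac12(1-r_0^2).$$

*(P3) If $s>\alpha^{\gamma-1}$, then $\Pr(|\phi\pm\phi'|\ge1)\ge cs$ for each sign.*

Write $\zeta'=q\zeta+sN$ and $g'=(v^Tx')\zeta+N'$. The Gaussian vector $(g,N,N')$ is independent of $\zeta$, and $N'$ has variance at most one. With probability at least $c$, whatever the correlations, we have $|g|\ge2$, $|N|\ge1$ and $|N'|\le C$.

Fix such values and any $t\in[s/20,s/10]$. Since $s/\mu\to\infty$, changing $\zeta$ from $t$ to $-t$ changes $\phi$ by at least 3 and changes $\phi'$ by at most 1. So $|\phi\pm\phi'|\ge1$ at one of these two values of $\zeta$. Integrating over $t$ proves the bound.

*(P4) If $s\le\alpha^{\gamma-1}$ and $\bar s\ge\alpha^{-1/2}$, then $\Pr(|\phi\pm\phi'|\ge c\bar s)\ge c$ for each sign.*

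We may assume $q>0$. With probability $1-o(1)$, and up to errors $o(\alpha^{-1/2})$,
$$\phi=r\zeta-|g|\operatorname{sign}\zeta,\qquad\phi'=r\zeta-|g'|\operatorname{sign}\zeta .$$
Both $g+g'$ and $g-g'$ have variance at least $\bar s^2$. Hence $\big||g|-|g'|\big|\ge\bar s/10$ with probability at least $4/5$, which handles the minus sign. For the plus sign, use the event $|g|\ge2$, $|\zeta|\le1/2$.

**Step 4: The second moment.** Define
$$R=\mathbb E\big[X(V)X(V')\mathbf 1(V,V'\text{ good})\big],\qquad\hat q=\hat\phi^T\hat\phi',\qquad\Xi=\Big(1-\frac{\alpha^2\hat q^2}{(1+\alpha)^2}\Big)^{-1}.$$
Keep only $d-4$ coordinates of $\xi$ and $\xi'$, in directions orthogonal to $x,v,x',v'$. Given $(g,\zeta,g',\zeta')$, these form independent Gaussian pairs with correlation $\hat q$. Integrating them gives
$$R\le(1+\alpha)^2\,\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Xi^{d/2}\prod_i\psi_i\psi_i'\Big]=(1+\alpha)^2K^n\,\widetilde{\mathbb E}\big[\mathbf 1_{\mathcal G}\,\Xi^{d/2}\big].\tag{12}$$
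Here $\mathcal G$ is the event that both pairs satisfy (G1). Under $\widetilde{\mathbb E}$, the rows are independent with Gaussian-relative density $\psi\psi'/K\in[c,C]$.

We will use the bounds
$$\Xi\le(1-\hat q^2)^{-1},\qquad\Xi\le(1+\alpha)^{\hat q^2},$$
the second of which follows from convexity of $\log\Xi$ in $\hat q^2$. On $\mathcal G$ we also have
$$\sqrt{2(1-\hat q^2)}\ge\min_\pm\|\hat\phi\pm\hat\phi'\|\ge\min_\pm\frac{\|\phi\pm\phi'\|}{\sigma\sqrt n}-\frac2\alpha.\tag{13}$$
We show that, except for the close pairs of part (i) treated below,
$$R\le C_\alpha\Pi^{-d/2}.\tag{14}$$

*Intermediate pairs: $s>\alpha^{\gamma-1}$ and $\Pi\le\Pi_0$.* By (P1), $K^n\le2^d$. By (P3), Chernoff's inequality and (13), we have $\Xi\le C_1/s$ on $\mathcal G$, outside an event of probability $2e^{-cns}$. Since $ns\ge\alpha^\gamma d$ and $\Xi\le1+\alpha$, that event contributes at most one to the last expectation in (12). Thus $R\le C_\alpha(4C_1/s)^{d/2}$. As $s\ge\sqrt\Pi$, the choice $\Pi_0=(4C_1)^{-2}$ gives (14).

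*Distant pairs: $\Pi>\Pi_0$.* By (P1), $K=1+o(1)$ and $K^n\le\exp(o(1)d\bar q^2)$. Put $\chi=\Pi_0/6$ and $\Delta=|\mathbb E_n\phi\phi'-\widetilde{\mathbb E}\phi\phi'|$. By (P2), on $\mathcal G$,
$$|\hat q|\le(1-2\chi)\bar q+2\Delta .$$
If $2\Delta\le\chi\bar q$, then $\hat q^2\le(1-\chi)\bar q^2$, and so
$$\Xi\le\Xi_0:=(1-\bar q^2)^{-1}e^{-\chi\bar q^2}.$$
Otherwise $|\hat q|\le2\Delta/\chi$, and $\Xi^{d/2}\le\exp(Cd\log\alpha\cdot\min(1,\Delta^2))$. The variable $\phi\phi'$ has bounded subexponential norm, so Bernstein's inequality gives $\widetilde{\Pr}(\Delta>t)\le2e^{-cnt^2}$ for $t\le1$. Since $d\log\alpha=o(n)$, this exponential has mean at most 2.

As $\Xi_0\ge1$, the last expectation in (12) is at most $3\Xi_0^{d/2}$. The factor $e^{-\chi d\bar q^2/2}$ absorbs $K^n$, and (14) follows.

*Close pairs: $s\le\alpha^{\gamma-1}$.* Use the first expression in (12). On $\mathcal G$,
$$\prod_i\psi_i'\le C_\alpha\alpha^{\frac d2(1+2\gamma)\bar\mu/\mu_\star}.$$
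The remaining factor $\prod_i\psi_i$ defines a product law with row density at least $c$.

In part (ii), we have $\Xi\le C/\bar s^2$ on $\mathcal G$, outside an event of probability $2e^{-cn}$ under this law. For $\bar s<\alpha^{-1/2}$ this follows from $\Xi\le1+\alpha$. Otherwise it follows from (P4), Chernoff's inequality and (13). Since $(1+2\gamma)(1-\eta/2)\le1-2\gamma$,
$$R\le C_\alpha\alpha^{(1-2\gamma)d}(C/\bar s)^d\le C_\alpha(s\bar s)^{-d},$$
which gives (14).

In part (i), we use only
$$R\le C_\alpha(1+\alpha)^{d/2}\alpha^{\frac d2(1+2\gamma)\bar\mu/\mu_\star}.\tag{15}$$

*Integration.* The density of $Q$ is proportional to $\Pi^{(d-4)/2}$ in part (i), and to $\Pi^{(d-5)/2}$ in part (ii) [19]. In both cases it is at most $Cd^2\Pi^{(d-5)/2}$. Trivially $R\le C_\alpha^d$. Writing $R=R^{1-5/d}R^{5/d}$, we see that the pairs satisfying (14) contribute at most $C_\alpha d^2$ to $\iint R\,dV\,dV'$.

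Let
$$U=\int X(V)\mathbf 1(V\text{ good})\,dV,$$
and let $U_c$ be the contribution of close pairs to the double integral $U^2$. In part (i), (15) and $\Pi=s^2\le\alpha^{2\gamma-2}$ give, for large $d$,
$$\mathbb EU_c\le\alpha^{-\frac d2(1-\mu/\mu_\star-6\gamma)}\le1.\tag{16}$$
Thus $\mathbb EU^2\le C_\alpha d^2$ in both parts. Step 2 gives $\mathbb EU\to1$. By the Paley–Zygmund inequality,
$$\Pr(U\ge1/2)\ge c_\alpha d^{-2}.$$

**Step 5: Counting and concentration.** In part (i), take a maximal $4\rho$-separated set of good directions $v$, and let $m$ be its size. Assign each good direction to its nearest selected one. Two directions in the same class form a close pair, since $8\rho\le\alpha^{\gamma-1}$. By Cauchy–Schwarz, $U^2\le mU_c$.

By Markov's inequality, $U_c$ exceeds $d^3$ times the bound in (16) with probability at most $d^{-3}$. Hence, with probability at least $c_\alpha d^{-2}$, there are
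$$M=\big\lceil\alpha^{\frac d2(1-\mu/\mu_\star-\eta)}\big\rceil$$
good pairs whose directions are $4\rho$-separated. In part (ii), the same holds with $M=1$. We may also require (R1), whose failure probability is exponentially small.

For a good pair and $\|h\|=\rho$, equation (10) and (R1) give $G(rv+h)-G(rv)\ge c_0\rho^2/4$. Since $\sqrt{2G}\le3$ on the unit ball,
$$\min_{\|h\|=\rho}\sqrt{2G(rv+h)}-\sqrt{2G(rv)}\ge\frac{c_0\rho^2}{12}.\tag{17}$$

Let $W(A)$ be the supremum, over all families of $M$ pairs with $4\rho$-separated directions, of the smallest left side of (17) in the family. The pairs need not be good. Because $\sqrt{2G(u)}=\|S(Au)-S(Ax)\|/\sqrt n$, the function $W$ is $4/\sqrt n$-Lipschitz in the Frobenius norm. Hence
$$\Pr(|W-\mathbb EW|>t)\le2e^{-nt^2/32}.$$
We have shown that $W\ge c_0\rho^2/12$ with probability at least $c_\alpha d^{-2}$, and $\rho$ does not depend on $d$. It follows that $W>c_0\rho^2/24$ w.h.p.

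Finally, $|\sqrt{2F}-\sqrt{2G}|\le2\max_i|\mu_i-\mu|$, which tends to zero in probability. So w.h.p. there is a family whose $M$ balls, with centers $rv$ and radius $\rho$, are traps for $F$. Their mutual distances are at least $(4r-2)\rho\ge1/\alpha$. ∎

#### 5) Proof of Proposition 4

In this proof $\alpha$ and $\mu$ are fixed, constants may depend on them, and limits are in probability as $d\to\infty$.

Let $j$ maximize $g_j$, and put $\Gamma=g_j$. Then $\Gamma\to\infty$ and $\Gamma^2=O(\log n)$. Let $b$ be the projection of $a_j$ onto $u_\star^\perp$, and put $e=b/\|b\|^2$, so that $a_j^Te=1$. Given $g$ and $b$, the numbers $a_i^Te$ with $i\ne j$ are independent centered Gaussians of variance $\|b\|^{-2}$. Therefore
$$\sum_{i\ne j}g_i^2(a_i^Te)^2\to\alpha,\qquad d\sum_{i\ne j}(a_i^Te)^4\to3\alpha .$$

**The other measurements resist weakly.** Put $h=u-u_\star$ and $H(u)=\big(\sum_{i\ne j}(Z_i-Y_i)^2\big)^{1/2}$. We have
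$$|z_i|/Z_i\le|g_i|/\mu_i+\sqrt{|a_i^Th|/\mu_i}.$$
By the triangle inequality, Cauchy–Schwarz and (R1), the rate of change of $H$ in direction $e$ is at most
$$\Big(\sum_{i\ne j}\frac{z_i^2}{Z_i^2}(a_i^Te)^2\Big)^{1/2}\le\Big(\sum_{i\ne j}\frac{g_i^2(a_i^Te)^2}{\mu_i^2}\Big)^{1/2}+C\sqrt{\|h\|}.$$
The first term on the right tends to $\sqrt\alpha/\mu<1$. So there are $\kappa<1$ and $\delta\in(0,1/4)$, independent of $d$, such that w.h.p. this rate is at most $\kappa$ whenever $\|h\|\le\delta$.

**A barrier.** Suppose $\|h\|=\delta$. By (R3), a fixed positive fraction of the indices satisfy $1\le|g_i|\le2$ and $\delta\le|a_i^Th|\le2\delta$. For each of them $\big||z_i|-|g_i|\big|\ge\delta$. Hence $F\ge c>0$ on this sphere.

**The trap.** Let $\hat u$ minimize $F$ on
$$\mathcal K=\{u:\ \|u-u_\star\|\le\delta,\ a_j^Tu\le0\}.$$
This set avoids $\pm u_\star$. The point $u_\star-\Gamma e$ lies in $\mathcal K$, is orthogonal to $a_j$, and has $H\le\kappa\Gamma$. Thus $F(\hat u)=O(\Gamma^2/n)$, and $\hat u$ is not on the sphere.

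Suppose $a_j^T\hat u=0$. Comparison with the same point gives $H(\hat u)\le\kappa\Gamma$. Put $t=(1-\kappa^2)/2$ and move from $\hat u$ to $\hat u-t\Gamma e$. While this path is in the ball we have $F=O(\Gamma^2/n)$, so it cannot reach the sphere and stays in $\mathcal K$. Along it, $2nF$ changes by at most
$$\big[2\kappa^2t+\kappa^2t^2+(1-t)^2-1\big]\Gamma^2+O(\Gamma)\le-t(1-\kappa^2)\Gamma^2+O(\Gamma)<0 .$$
This contradicts minimality. No minimizer lies on $\partial\mathcal K$, so $\mathcal K$ is a trap. ∎

## V. Conclusion

Some smoothing is needed for every real design that is to serve all signals. For Gaussian designs, the width required is $\mu_\star$ for one signal and $2\mu_\star$ for all signals, while widths above $\sqrt{n/d}$ create new minima. Inside the window, BWGD with fixed smoothing needs no spectral initialization.

Several questions remain. We have not determined the upper end of the window for all signals simultaneously. We do not know how likely a random start is to reach one of the traps. It would also be interesting to know whether a structured design can remove the logarithm from $\mu_\star$.
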